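\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\textsc{Honest and Efficient Inference in CAViaR Models with Time-Varying Densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Wald tests for CAViaR models depend on unknown, time-varying conditional densities, and their size is controlled only in the limit. We construct a confidence set for smooth functions of the coefficients that has at least nominal coverage at every sample size, for every process satisfying the quantile restriction. On stationary ergodic data with H\"older conditional densities, it is asymptotically the semiparametrically efficient Wald set. No mixing or Markov condition is needed. When the data generating process drifts or breaks at unknown dates, the standard error becomes the harmonic mean of the local efficient standard errors. We prove that this is the exact price of time variation: a valid procedure that is efficient without a break cannot do better with one, and the same holds inductively for any number of breaks. The construction also covers multivariate quantile models and other bounded conditional moment restrictions.
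\end{abstract}

\section{Introduction}

Value at risk (VaR) is a conditional quantile of a portfolio return. The CAViaR models of Engle and Manganelli (2004) describe this quantile by a recursion and leave the rest of the distribution unrestricted. Standard inference gives up much of that freedom. To test, for instance, whether gains and losses move the VaR equally, one must estimate a covariance matrix involving the conditional density of each return at its quantile.

Hecq and Sun (2021) show by simulation that the resulting Wald tests can be far from their nominal size when these densities vary over time. Their adaptive random bandwidth method perturbs the estimated parameter at random, on the scale $T^{-1/2}$, and records which VaR violations change. This improves the size in their experiments, but the guarantee remains asymptotic. Their work raises two questions. Can over-rejection be ruled out altogether, however the densities vary? If so, how much precision must be given up?

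We answer both. Call a confidence set \emph{honest} if it has at least nominal coverage for every sample size and every process satisfying the quantile restriction. We construct one procedure, the \emph{hedged random bandwidth} method, with three properties.
\begin{enumerate}
\item[(i)] It is honest. This requires no density, moments, identification or stationarity (Theorem~\ref{th:size}).
\item[(ii)] Suppose a fraction $\pi_k$ of the sample comes from an ergodic regime in which the efficient asymptotic standard deviation of the coefficient of interest is $\sigma_k$. Without knowing the regimes or their dates, the method gives an interval of half-length $z_{1-\alpha/2}\,\bar\sigma/\sqrt T+o_P(T^{-1/2})$, where
\begin{equation}\label{eq:harm}
\bar\sigma=\Big(\sum_k\frac{\pi_k}{\sigma_k}\Big)^{-1}.
\end{equation}
With one regime this is the semiparametric efficiency bound. Gradual and data-dependent changes are also allowed (Theorem~\ref{th:limit}).
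\item[(iii)] An honest confidence bound can improve on \eqref{eq:harm} only by doing worse on a process with fewer breaks (Theorem~\ref{th:lower}).
\end{enumerate}
Honesty therefore costs nothing to first order under stationarity, even with nuisance coefficients and densities that depend on the entire past. Under structural change it has a cost, which no density estimator can remove.

Section~\ref{s:model} sets out the model. Section~\ref{s:method} reviews existing methods and presents ours. Section~\ref{s:price} gives the lower bound, and Section~\ref{s:end} concludes. The proofs are in the Appendix.

\section{The CAViaR model}\label{s:model}

Let $Y_t=(y_t,x_t)$, $t=1,\dots,T$, be returns and covariates adapted to a filtration $(\F_t)_{t\ge0}$. Write $\E_{t-1}$ for expectation given $\F_{t-1}$. A CAViaR model specifies a function $f_t(\gamma)$ of past observations. Here $\gamma=(b,\iota)$ consists of coefficients $b\in B\subset\mathbb R^p$ and initial values $\iota\in B_0$, where $B$ and $B_0$ are known compact sets. An example is the asymmetric slope model
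\begin{equation}\label{eq:as}
f_1(\gamma)=\iota,\qquad f_t(\gamma)=b_0+b_1f_{t-1}(\gamma)+b_2y_{t-1}^++b_3y_{t-1}^-.
\end{equation}
The centred hits at level $\tau$ are
\begin{equation}\label{eq:hit}
\psi_t(\gamma)=\one\{y_t\le f_t(\gamma)\}-\tau.
\end{equation}
The model states that, for some $\beta^o\in B$ and some $\F_0$-measurable $\iota^o\in B_0$,
\begin{equation}\label{eq:model}
\E_{t-1}\psi_t^o=0\quad(t=1,\dots,T),\qquad \psi^o_t=\psi_t(\gamma^o),\quad\gamma^o=(\beta^o,\iota^o).
\end{equation}

Until Section~\ref{s:price}, $\psi_t(\gamma)$ may be any $\mathbb R^d$-valued Borel function of $(\gamma,Y_1,\dots,Y_t)$ with $|\psi_t|\le1$. After rescaling, this includes the multivariate, multi-quantile models of White, Kim and Manganelli (2015). The symbol $|\cdot|$ denotes the Euclidean, Frobenius or Hilbert norm. We complete $\sigma$-fields where suprema require it.

The parameter of interest is $\theta^o=r(\beta^o)\in\mathbb R^q$. The map $r$ is twice continuously differentiable near $B$, with Jacobian of rank $q$, and $R$ denotes its Jacobian at $\beta^o$. The symmetry test in \eqref{eq:as} has $r(b)=b_2-b_3$.

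\subsection{Regularity conditions}

Coverage will follow from \eqref{eq:model} alone. The conditions below are used only to describe the shape of the confidence set. The law of the data may depend on $T$, while $\beta^o$ is fixed.

Enumerate the sines and cosines of all rational linear combinations of coordinates of finitely many lags of $Y$ as $\varphi_1,\varphi_2,\dots$, so that $\varphi_j$ uses at most $j$ lags. Define the feature vector
\[
\chi_t=\big(2^{-j}\varphi_j(Y_{t-1},\dots,Y_{t-j})\one\{j<t\}\big)_{j\ge1},\qquad|\chi_t|\le1.
\]
For a square-summable sequence $w=(w_j)$ of $d\times p$ matrices, put $w\chi_t=\sum_jw_j\chi_{tj}$. Let $\mu_t(b)=\E_{t-1}\psi_t(b,\iota^o)$ and $\Omega_t=\E_{t-1}\psi_t^o\psi_t^{o\prime}$. A sequence of laws satisfying \eqref{eq:model} is \emph{regular} if the following hold.

\begin{enumerate}
\item[R1.] \emph{Smoothness.} The point $\beta^o$ is interior to $B$. There are $\nu\in(0,1]$, $\rho\in(0,1)$, predictable $H_t\geq 1$ with $\sup_{t,T}\E H_t^2<\infty$, and predictable $d\times p$ matrices $M_t$ with $|M_t|\le H_t$, such that for all $b\in B$ and $\delta\ge0$,
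\begin{gather*}
\E_{t-1}\sup_{|\tilde b-b|\le\delta,\ \iota\in B_0}|\psi_t(\tilde b,\iota)-\psi_t(b,\iota^o)|\le H_t(\delta^\nu+\rho^t),\\
|\mu_t(b)-M_t(b-\beta^o)|\le H_t|b-\beta^o|^{1+\nu}.
\end{gather*}
There is also a predictable $A_t^*$ with $\Omega_tA_t^*=M_t$. Put $\I_t=A_t^{*\prime}\Omega_tA_t^*$.

\item[R2.] \emph{Identification.} For $n\sim T/\log T$,
\[
\sup_{b\ne\beta^o}\ |b-\beta^o|\Big/\Big|n^{-1}\sum_{t\le n}\mu_t(b)\otimes\chi_t\Big|=O_P(1).
\]

\item[R3.] \emph{Slow structural change.} There are sequences $w_t^*$, a partition of the dates into intervals (blocks) of length at most $T^{1/3}$, and positive definite matrices $J_t$ constant on blocks, such that
\begin{gather*}
\max_t(|J_t|+|J_t^{-1}|)=O_P(1),\qquad |w_1^*|+\sum_t\big(|w^*_{t+1}-w^*_t|+|J_{t+1}-J_t|\big)=o_P(\log T),\\
\sum_t|\Omega_t^{1/2}(A_t^*-w_t^*\chi_t)|^2=o_P(T),\qquad
\sum_{\rm blocks}\Big|\sum_{t\in\rm block}(\I_t-J_t)\Big|=o_P(T).
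\end{gather*}
These objects may be random and need not be adapted.
\end{enumerate}

The matrix $A_t^*$ is the optimal instrument, and $J_t$ is the local average of the information $\I_t$. For the hits \eqref{eq:hit}, let $h_t$ be the conditional density of $y_t$ at its quantile and $\nabla f_t$ the gradient in $b$ at $\gamma^o$. Then
\[
M_t=h_t\nabla'f_t,\qquad A_t^*=\frac{h_t\nabla' f_t}{\tau(1-\tau)},\qquad \I_t=\frac{h_t^2\,\nabla f_t\nabla'f_t}{\tau(1-\tau)}.
\]
Condition R3 allows $h_t$ to change sharply from one day to the next. It restricts only how fast the mechanism generating $h_t$ changes, as the next result shows.

\begin{proposition}[Piecewise ergodic processes]\label{pr:reg}\
\begin{enumerate}
\item[(a)] In \eqref{eq:as}--\eqref{eq:hit}, let $B$ be convex, with $\beta^o$ in its interior and $\max_B|b_1|<1$. Suppose the conditional densities of $y_t$ are uniformly bounded and uniformly H\"older, and $\sup_{t,T}\E|y_t|^{2+\epsilon}<\infty$ for some $\epsilon>0$. Then R1 holds.
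\item[(b)] Let R1 hold. Fix $0=s_0<\dots<s_K=1$ and put $t_k=\lfloor s_kT\rfloor$. For each $k$, let $(Y_t^k)$ be a stationary ergodic sequence whose law does not depend on $T$. Let $A_t^k\in L^2$ and $\I_t^k\in L^1$ be fixed measurable functions of its past, with $J^{(k)}=\E\I_t^k$ positive definite. Suppose that, for some $\epsilon_j\to0$,
\[
\E\big[\min(1,|Y_t-Y_t^k|)+|A_t^*-A_t^k|^2+|\I_t-\I_t^k|\big]\le\epsilon_{t-t_{k-1}}\qquad(t_{k-1}<t\le t_k).
\]
Suppose also that, for each $b\neq\beta^o$, $\E|\mu_t(b)-\mu_t^1(b)|$ obeys a bound of this kind in the first regime, where $\mu^1_t(b)$ is a fixed function of the past of $Y^1$ that is not almost surely zero. Then R2 and R3 hold, with $J_t=J^{(k)}$ in regime $k$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{a:reg}.\end{proof}

No rate is imposed on the ergodic theorem, and no smoothness on the dependence of $h_t$ on the past. Regularity is also preserved when the past decides, at a break date, which of finitely many regular continuations occurs, because the conditions hold on each branch.

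As an example, take \eqref{eq:as} with $y_t=f_t(\gamma^o)+\varepsilon_t$ and independent errors whose $\tau$-quantile is zero. Let their densities be positive and constant within regimes, with the smoothness and moments in (a). If $|\beta^o_1+\beta^o_2|<1$ and $|\beta^o_1-\beta^o_3|<1$, the recursion for $f_t(\gamma^o)$ is a contraction. In each regime the data then approach, geometrically in $L^2$, the stationary solution driven by the same errors. If $(\beta_2^o,\beta_3^o)\ne0$, comparing the coefficients of $y_{t-1}^\pm$, then $y_{t-2}^\pm$, then the constant gives identification and linear independence of the components of $\nabla f_t$. Hence (b) applies.

\section{Hedged random bandwidth method for CAViaR inference}\label{s:method}

\subsection{Existing methods}

One line of work refines the Wald approximation. Besides Hecq and Sun (2021), it includes Portnoy (2012) and Escanciano and Goh (2019). Lin and Song (2026) give bootstrap tests for dynamic quantile restrictions. These guarantees are asymptotic.

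A second line uses the known law of the hits (Chernozhukov, Hansen and Jansson, 2009; Coudin and Dufour, 2009). These exact tests condition on the regressors, which in a CAViaR model depend on earlier hits. They treat single coefficients by projection, which is conservative even in large samples.

A third line concerns efficiency. Under stationarity the variance bound is $R(\E\I_t)^{-1}R'$. Komunjer and Vuong (2010) attain it by kernel methods, under mixing and smoothness in a finite-dimensional conditioning vector.

The closest finite-sample result is due to Martinez-Taboada and Ramdas (2026); see also Vor\'a\v cek and Orabona (2025). They obtain an interval for a bounded mean that is valid under martingale dependence and has the Gaussian width for i.i.d.\ data. They name nuisance parameters and richer dependence as open directions. Like them, we bet so as to track a Gaussian rejection probability, an idea that goes back to Shafer and Vovk (2001).

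Nuisance coefficients create the main difficulty. A pilot confidence set can confine them, as in Berger and Boos (1994) and Chaudhuri and Zivot (2011). Its error probability must vanish, so its radius, measured in standard errors, must diverge. The score must therefore be orthogonal to the nuisance directions \emph{at a known rate}, and ergodicity supplies no rate. We enforce one by feeding the accumulated lack of orthogonality back into the instrument. A similar telescoping device is used for calibration by Gibbs and Cand\`es (2021) and Angelopoulos, Jordan and Tibshirani (2025).

We also use exponential-type instruments (Bierens, 1990), online gradient descent (Zinkevich, 2003), and variance-stabilizing weights. Such weights produce harmonic-mean standard errors in Luedtke and van der Laan (2016) and Zhang, Janson and Murphy (2020). Our contribution concerning \eqref{eq:harm} is to attain it honestly in dynamic quantile models and to prove that it is a bound.

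\subsection{The algorithm}

Fix $\alpha\in(0,1)$. Let $\mathcal A\subset\mathbb R^q$ be the centred ball of standard Gaussian measure $1-\alpha$. For a lower confidence bound with $q=1$, take $\mathcal A=[-z_{1-\alpha},\infty)$ instead. Set
\[
\ell=2+\log(T/\alpha),\qquad n=\lceil T/\ell\rceil,\qquad\kappa=\min(1,\ell^2/T).
\]
Draw $\xi_t$ uniformly from $\{-1,1\}^p$ and $U$ uniformly from $(0,1)$, independently of each other and of $\F_T$. Write $\Pi_c$ for projection onto the centred ball of radius $c$.

\begin{enumerate}
\item[Step 1:] \emph{Pilot set.} Let
\[
\widehat\Gamma=\Big\{\gamma\in B\times B_0:\Big|\sum_{t\le n}\psi_t(\gamma)\otimes\chi_t\Big|\le\ell\sqrt n\Big\}.
\]
Fix a dense sequence in $B\times B_0$. Let $\check\gamma=(\check\beta,\check\iota)$ be its first point in $\widehat\Gamma$, or its first point if there is none. Let $\widehat R$ be the Jacobian of $r$ at $\check\beta$, and $N$ the orthogonal projector onto $\ker\widehat R$.

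\item[Step 2:] \emph{Random bandwidth signals.} For $t>n$, put
\[
\widetilde M_t=\sqrt T\,\big\{\psi_t(\check\beta+\xi_t/\sqrt T,\check\iota)-\psi_t(\check\gamma)\big\}\xi_t',\qquad\widetilde\Omega_t=\psi_t(\check\gamma)\psi_t(\check\gamma)'.
\]
Set $\widetilde M_t=0$ if the perturbed point is outside $B$. This is the perturbation idea of Hecq and Sun, with the random signs of Spall (1992). Each signal is very noisy but nearly unbiased.

\item[Step 3:] \emph{Instrument and local information.} Starting from $w_{n+1}=0$ and $\widehat J_{n+1}=I_p$, compute
\begin{align*}
A_t&=w_t\chi_t,& w_{t+1}&=\Pi_\ell\big[w_t+\kappa(\widetilde M_t-\widetilde\Omega_tA_t)\otimes\chi_t\big],\\
C_t&=\widehat J_t^{-1}\widehat R'(\widehat R\widehat J_t^{-1}\widehat R')^{-1/2},&\widehat J_{t+1}&=(1-\kappa)\widehat J_t+\kappa(A_t'\widetilde\Omega_tA_t+\ell^{-1}I_p).
\end{align*}

\item[Step 4:] \emph{Feedback.} Starting from $\Delta_{n+1}=0\in\mathbb R^{p\times q}$ and $\lambda_{n+1}=0$, compute
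\[
a_t=A_t\big\{(1-|\Delta_t|)^+C_t-\lambda_t\Delta_t\big\},\qquad\Delta_{t+1}=\Pi_2\big[\Delta_t+\kappa N\widetilde M_t'a_t\big].
\]
Let $\lambda_{t+1}$ be the point of $[0,1]$ nearest to $\lambda_t+\kappa\ell g_t$, where $g_t=\langle\widetilde M_t\Delta_t,A_t\Delta_t\rangle$. The matrix $\Delta_t$ records the accumulated exposure to the nuisance coefficients. The gain $\lambda_t$ switches the correction off when it would increase that exposure.

\item[Step 5:] \emph{Hedging.} For each $\gamma$, put
\[
X_t=a_t'\psi_t(\gamma)/\sqrt T,\qquad S_k=\sum_{n<t\le k}X_t,\qquad\Sigma_k=I_q-\sum_{n<t\le k}X_tX_t'.
\]
Let $F(x,\Sigma)$ be the probability that a $\mathcal N(x,\Sigma)$ vector lies outside $\mathcal A$. Starting from $W_n=\alpha$, update
\[
W_t=W_{t-1}+\zeta_t'X_t,\qquad\zeta_t=(1-\ell^{-1})\nabla_xF(S_{t-1},\Sigma_{t-1}).
\]
Freeze $W$ just before the first date $t$ at which $\Sigma_{t-1}$ has an eigenvalue below $1/\ell$, or at which $|\zeta_t||a_t|/\sqrt T>\min(W_{t-1},1-W_{t-1})$.

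\item[Step 6:] \emph{Confidence set.} Report
\[
\mathcal C_T=\big\{r(b):\gamma=(b,\iota)\in\widehat\Gamma,\ (1-T^{-1})W_T(\gamma)<U\big\}.
\]
\end{enumerate}

\subsection{Size and efficiency}

\begin{theorem}[Honesty]\label{th:size}
For every $T$ and every law satisfying \eqref{eq:model}, $P(\theta^o\in\mathcal C_T)\ge1-\alpha$.
\end{theorem}
\begin{proof}See Appendix~\ref{a:size}.\end{proof}

Let $\mathcal A_{\epsilon}$ be the $\epsilon$-neighbourhood of $\mathcal A$, and $\mathcal A_{-\epsilon}$ the set of points whose $\epsilon$-neighbourhood lies in $\mathcal A$.

\begin{theorem}[Limiting shape]\label{th:limit}
Consider a regular sequence of laws, and put
\[
V_t=RJ_t^{-1}R',\qquad G_T=\frac1T\sum_{t=1}^TV_t^{-1/2}.
\]
There are random vectors $Z_T\Rightarrow\mathcal N(0,I_q)$ such that, for every $\epsilon>0$, with probability tending to one,
\begin{equation}\label{eq:shape}
\mathcal A_{-\epsilon}\cap\{|u|\le1/\epsilon\}\ \subset\ Z_T+\sqrt T\,G_T(\mathcal C_T-\theta^o)\ \subset\ \mathcal A_\epsilon.
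\end{equation}
In particular, $P(\theta^o\in\mathcal C_T)\to1-\alpha$. If the $J_t$ are nonrandom, one may take
\begin{equation}\label{eq:Z}
Z_T=T^{-1/2}\sum_{t=1}^TV_t^{-1/2}RJ_t^{-1}A_t^{*\prime}\psi_t^o.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{a:limit}.\end{proof}

In the setting of Proposition~\ref{pr:reg}(b) with $q=1$, we have $G_T^{-1}\to\bar\sigma$, where $\pi_k=s_k-s_{k-1}$ and $\sigma_k^2=R(J^{(k)})^{-1}R'$. With one regime and any $q$, $\mathcal C_T$ is to first order the $\chi^2_q$ Wald ellipsoid of an estimator that knows every $h_t$ and weights optimally. By the Cauchy--Schwarz inequality, its covariance matrix is no larger than the sandwich matrix of Engle and Manganelli.

Randomization can be removed at an arbitrarily small cost. Average $\widetilde M_t$ over all sign vectors and replace $U$ by a constant $u\in(0,1)$. The proof of \eqref{eq:shape} is unchanged, and Markov's inequality gives coverage at least $1-\alpha/u$.

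\section{The price of time variation}\label{s:price}

We now take the hits \eqref{eq:hit}, $q=1$ and $\F_t=\F_0\vee\sigma(Y_1,\dots,Y_t)$. Fix dates $t_k=\lfloor s_kT\rfloor$ and nonrandom positive definite matrices $J^{(1)},\dots,J^{(K)}$. A \emph{chain} is a list $P^1,\dots,P^K$ of regular sequences of laws with the same $\gamma^o$, such that
\begin{itemize}
\item $P^k$ and $P^{k+1}$ agree on $\F_{t_k}$;
\item under $P^k$, $J_t=J^{(\min(j,k))}$ for $t_{j-1}<t\le t_j$.
\end{itemize}
Thus $P^1$ has no break, and under $P^k$ only the first $k-1$ breaks occur. Put $\bar\sigma_k^{-1}=\sum_j\pi_j/\sigma_{\min(j,k)}$.

The accuracy of a lower confidence bound is measured by how often it excludes a false value. Fix $\delta>0$ and let $\theta_T=\theta^o-\delta/\sqrt T$. By Theorem~\ref{th:limit}, our lower bound satisfies
\[
P^k(\inf\mathcal C_T>\theta_T)\to p_k:=\Phi(\delta/\bar\sigma_k-z_{1-\alpha}),
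\]
where $\Phi$ is the standard normal distribution function.

\begin{theorem}[Harmonic mean bound]\label{th:lower}
Let $\underline\theta_T$ be any lower confidence bound, possibly randomized, with
\begin{equation}\label{eq:ahonest}
\limsup_{T\to\infty}\ \sup P\big(\underline\theta_T>r(\beta^o)\big)\le\alpha,
\end{equation}
where the supremum is over all laws and parameters satisfying \eqref{eq:model}. For any chain, if
\[
\liminf P^k(\underline\theta_T>\theta_T)\ge p_k\quad\text{for all }k<K,
\]
then
\[
\limsup P^K(\underline\theta_T>\theta_T)\le p_K.
\]
If $P^K(\underline\theta_T>\theta_T)\to p_K$ as well, the events $\{\underline\theta_T>\theta_T\}$ and $\{\inf\mathcal C_T>\theta_T\}$ differ with $P^K$-probability tending to zero.
\end{theorem}
\begin{proof}See Appendix~\ref{a:lower}.\end{proof}

For $K=1$ the hypothesis on earlier laws is empty, so our bound is asymptotically most accurate among honest bounds at each regular stationary ergodic process. For $K=2$, any honest bound that is efficient without a break must pay at least the harmonic mean with one. Upper bounds, and hence equal-tailed intervals, follow by replacing $r$ with $-r$.

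The reason is that a break may be triggered by the past. A test that is efficient without a break has already committed its whole error probability by the break date. It cannot then raise its conditional error probability on any set of histories of non-negligible probability. The conditional error principle of adaptive trials (M\"uller and Sch\"afer, 2001), there a sufficient condition for validity, becomes a necessary one.

\begin{corollary}\label{co:wald}
Let $\sigma_*^2=R(\sum_k\pi_kJ^{(k)})^{-1}R'$ be the classical efficient variance under $P^K$. Then $\bar\sigma_K\ge\sigma_*$, with equality if and only if $(J^{(k)})^{-1}R'$ is the same for all $k$. If $K=2$ and equality fails, no bound that is asymptotically the efficient Wald bound under both $P^1$ and $P^2$ satisfies \eqref{eq:ahonest}.
\end{corollary}
\begin{proof}See Appendix~\ref{a:wald}.\end{proof}

This failure does not come from weak identification or from estimating densities. The proof of Theorem~\ref{th:lower} uses only local perturbations of the laws in the chain, with the past deciding whether a break occurs. The price can be modest. If the density in a location model halves at mid-sample, then $\bar\sigma_2/\sigma_*=\sqrt{10}/3\approx1.054$.

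\section{Conclusions}\label{s:end}

Over-rejection in CAViaR inference can be eliminated at every sample size. For regular stationary ergodic processes this is compatible with full semiparametric efficiency. Under structural change, the efficient standard error is replaced by the harmonic mean of its local values, and this is optimal in the sense of Theorem~\ref{th:lower}.

The efficiency results are first-order and carry no rate, and the lower bound concerns one quantile and a scalar parameter. We have not studied the method numerically. Its step sizes and features were chosen for the proofs, and computing $\mathcal C_T$ requires a search over the pilot set. Theorem~\ref{th:size} holds for any predictable weights $a_t$, so these can be tuned in practice without affecting coverage.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Angelopoulos, A. N., Jordan, M. I. and Tibshirani, R. J. (2025). Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330.

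Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.

Bierens, H. J. (1990). A consistent conditional moment test of functional form. \emph{Econometrica} 58.

Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. \emph{J. Econometrics} 164.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. \emph{J. Econometrics} 152.

Coudin, E. and Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. \emph{Econometrics J.} 12.

Engle, R. F. and Manganelli, S. (2004). CAViaR: conditional autoregressive value at risk by regression quantiles. \emph{J. Bus. Econ. Statist.} 22.

Escanciano, J. C. and Goh, S. C. (2019). Quantile-regression inference with adaptive control of size. \emph{J. Amer. Statist. Assoc.} 114.

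Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

Gibbs, I. and Cand\`es, E. (2021). Adaptive conformal inference under distribution shift. \emph{NeurIPS}.

Hecq, A. and Sun, L. (2021). Adaptive random bandwidth for inference in CAViaR models. arXiv:2102.01636.

Komunjer, I. and Vuong, Q. (2010). Efficient estimation in dynamic conditional quantile models. \emph{J. Econometrics} 157.

Lin, X. and Song, X. (2026). Uniform inference for parameters identified by conditional quantile restrictions. arXiv:2609.23303.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

M\"uller, H.-H. and Sch\"afer, H. (2001). Adaptive group sequential designs for clinical trials. \emph{Biometrics} 57.

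Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40.

Shafer, G. and Vovk, V. (2001). \emph{Probability and Finance: It's Only a Game!} Wiley.

Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control} 37.

Vor\'a\v cek, V. and Orabona, F. (2025). STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. arXiv:2505.22422.

White, H., Kim, T.-H. and Manganelli, S. (2015). VAR for VaR: measuring tail dependence using multivariate regression quantiles. \emph{J. Econometrics} 187.

Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. \emph{NeurIPS}.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.
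\par}

\appendix
\section{Proofs}

We use two published tail bounds.
\begin{itemize}
\item A Hilbert-valued martingale starting at zero, with $n$ increments of norm at most $c$, exceeds $x$ in norm with probability at most $2e^{-x^2/(2nc^2)}$ (Pinelis, 1994).
\item For a real martingale starting at zero with increments bounded by $c$, the probability that its maximum modulus exceeds $x$ while its predictable variation is at most $v$ is at most $2e^{-x^2/(2v+2cx)}$ (Freedman, 1975).
\end{itemize}
The letter $C$ without a subscript denotes a constant.

\subsection{Proof of Proposition~\ref{pr:reg}}\label{a:reg}

(a) Take $\rho\in(\max_B|b_1|,1)$ and $D_t=1+\sum_{1\le j<t}\rho^j|y_{t-j}|$. Solving \eqref{eq:as} shows that the first two derivatives of $f_t$ in $b$ are bounded by $CD_t$, and that changing $\iota$ moves $f_t$ by at most $C\rho^t$. The hits compared in R1 can thus differ only if $y_t$ falls in a predictable interval of length $C(D_t\delta+\rho^t)$. Choose $\nu\le\min(1,\epsilon/2)$ no larger than the H\"older exponent. Since $B$ is bounded, the density bound gives the first inequality of R1 and Taylor's formula gives the second, with $H_t=CD_t^{1+\nu}$.

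(b) An integrable function of the past that is orthogonal to every $\varphi_j$ vanishes, by uniqueness of Fourier transforms and martingale convergence. So for $\epsilon>0$ there is a finitely supported $w^k$ with $\E|A_t^k-w^k\chi_t^k|^2<\epsilon$, where $\chi^k_t$ is the untruncated feature vector of $Y^k$. Put $w_t^*=w^k$ in regime $k$. Each $\varphi_j$ is bounded and uniformly continuous, so
\[
\limsup T^{-1}\sum_t\E|A_t^*-w_t^*\chi_t|^2\le\epsilon.
\]
Let $\epsilon\to0$ so slowly that $\max_k|w^k|=o(\log T)$. Cut each regime into blocks of length $\lfloor T^{1/3}\rfloor$ and one remainder. The $L^1$ ergodic theorem and stationarity give the last condition of R3.

For R2, fix a small $\epsilon$. By the ergodic theorem and Cauchy--Schwarz, $n^{-1}\sum_{t\le n}(w^1\chi_t)'M_t$ is within $C\sqrt\epsilon+o_P(1)$ of $J^{(1)}$. Hence, with probability tending to one,
\[
|w^1|\,|v|\,\Big|n^{-1}\sum_{t\le n}M_tv\otimes\chi_t\Big|\ge\tfrac12v'J^{(1)}v\quad\text{for all }v.
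\]
Work on the event $n^{-1}\sum_{t\le n}H_t\le L$, whose probability is near one for large $L$. The expansion in R1 then bounds the ratio in R2 on a fixed neighbourhood of $\beta^o$. At any $b\ne\beta^o$, some coordinate of $n^{-1}\sum_{t\le n}\mu_t(b)\otimes\chi_t$ has a nonzero limit in probability. By R1 this average is H\"older in $b$ with constant $L$, up to a uniform $o_P(1)$. A finite cover of the rest of $B$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:size}}\label{a:size}

Adjoin $\xi_1,\dots,\xi_t$ to $\F_t$; this preserves \eqref{eq:model}. Pinelis's inequality gives $P(\gamma^o\notin\widehat\Gamma)\le2e^{-\ell^2/2}\le\alpha/T$. The weights $a_t$, the stakes $\zeta_t$ at $\gamma^o$ and the freezing rule are predictable. Hence $W_t(\gamma^o)$ is a martingale with mean $\alpha$, and the freezing rule keeps it in $[0,1]$. Therefore
\[
P\{(1-T^{-1})W_T(\gamma^o)\ge U\}=(1-T^{-1})\alpha.
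\]
The two error probabilities add up to at most $\alpha$.\qed

\subsection{Proof of Theorem~\ref{th:limit}}\label{a:limit}

We keep the enlarged filtration and take $T$ large, so that $\kappa T=\ell^2$. Sums run over $n<t\le T$ unless indicated, and $\sum_{t\le k}$ for $k>n$ starts at $n+1$. Write $\widetilde O(c_T)$ for $O_P(\ell^Cc_T)$. By construction,
\begin{equation}\label{eq:bounds}
|A_t|\le\ell,\quad\ell^{-1}I_p\preceq\widehat J_t\preceq2\ell^2I_p,\quad|C_t|\le\sqrt{q\ell},\quad|a_t|\le C\ell^{3/2},\quad|\widetilde M_t|\le C\sqrt T.
\end{equation}
For a sequence of matrices with $d$ rows, define the seminorm $\|A\|^2=T^{-1}\sum\tr(A_t'\Omega_tA_t)$.

Since $\I_t\succeq0$, R3 implies $\sum_{t=1}^T|\I_t|=O_P(T)$, so $\|A^*\|=O_P(1)$. It also implies that the largest sum of $|\I_t|$ over one block is $o_P(T)$. We may therefore split a block at $n$ without affecting R3.

Let $L_t$ be any random matrices with $\max_t|L_t|=O_P(1)$ whose largest oscillation within a block is $o_P(1)$. Freezing $L_t$ on each block and using R3 gives
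\begin{equation}\label{eq:avg}
\max_k\Big|\sum_{t\le k}\langle L_t,\I_t-J_t\rangle\Big|=o_P(T).
\end{equation}

\begin{lemma}[Localization]\label{le:loc}
We have $\sup_{\gamma\in\widehat\Gamma}|b-\beta^o|=O_P(\ell^{3/2}/\sqrt T)$. With probability tending to one, $\widehat\Gamma$ contains $\{|b-\beta^o|\le n^{-1/2}\}\times B_0$. Uniformly in $\gamma\in\widehat\Gamma$ and $k$,
\begin{align}
S_k(\gamma)&=S_k(\gamma^o)+T^{-1/2}\sum_{t\le k}a_t'M_t(b-\beta^o)+o_P(1),\label{eq:lin}\\
\Sigma_k(\gamma)&=I_q-T^{-1}\sum_{t\le k}a_t'\Omega_ta_t+o_P(1).\label{eq:var}
\end{align}
\end{lemma}
\begin{proof}
Take a $T^{-1/\nu}$-net of $B$ with polynomially many points. For a net point $b$, let $\omega_t(b)\in[0,2]$ be the supremum in R1 with $\delta=T^{-1/\nu}$. Since $e^{x/2}\le1+x$ on $[0,2]$, the exponential of the partial sums of $\omega_t/2-\E_{t-1}\omega_t$ is a supermartingale. Also
\[
\sum_{t=1}^T\E_{t-1}\omega_t\le\sum_{t=1}^TH_t(T^{-1}+\rho^t)=O_P(1).
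\]
A union bound gives $\max_b\sum_{t=1}^T\omega_t(b)=O_P(\log T)$. Pinelis's inequality at the net points now yields
\[
\sup_\gamma\Big|\sum_{t=1}^n\{\psi_t(\gamma)-\mu_t(b)\}\otimes\chi_t\Big|=O_P(\sqrt{n\log T})=o_P(\ell\sqrt n).
\]
With R2 this proves the first claim. The second follows because $\sum_{t=1}^n|\mu_t(b)|=O_P(\sqrt n)$ uniformly over $|b-\beta^o|\le n^{-1/2}$.

Let $\bar\omega_t$ be the supremum in R1 at $b=\beta^o$ and $\delta=2\ell^2/\sqrt T$. Both $\sum\bar\omega_t$ and $\sum\E_{t-1}\bar\omega_t$ are $\widetilde O(T^{1-\nu/2})$. For a net point in this ball, consider the martingale with increments
\[
a_t'\{\psi_t(b,\iota^o)-\psi_t^o-\mu_t(b)\}.
\]
Its predictable variation is at most $C\ell^3\sum\E_{t-1}\bar\omega_t$, which is below $T^{1-\nu/3}$ with probability tending to one. By Freedman's inequality, all these martingales are uniformly $O_P(T^{1/2-\nu/8})$. Replacing $\mu_t(b)$ by $M_t(b-\beta^o)$ costs $\widetilde O(T^{(1-\nu)/2})$. Passing from the net to all $\gamma$ costs $\widetilde O(1)$. Dividing by $\sqrt T$ proves \eqref{eq:lin}.

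Finally, $|\Sigma_k(\gamma)-\Sigma_k(\gamma^o)|\le C\ell^3T^{-1}\sum\bar\omega_t=o_P(1)$ on this ball. Doob's inequality, applied to $\sum a_t'(\psi_t^o\psi_t^{o\prime}-\Omega_t)a_t$, gives \eqref{eq:var}.
\end{proof}

By the lemma, the $\F_n$-measurable event $|\check\beta-\beta^o|\le\ell^2/\sqrt T$ has probability tending to one. On that event, R1 and $\E\xi_t\xi_t'=I_p$ give, for $t>n$,
\[
|\E_{t-1}\widetilde M_t-M_t|+|\E_{t-1}\widetilde\Omega_t-\Omega_t|\le CH_t\ell^4T^{-\nu/2},\qquad\E_{t-1}|\widetilde M_t|^2\le CH_tT^{1-\nu/2}.
\]
Let $\mathcal L_t$ be predictable linear maps into a Hilbert space, with norms at most $\ell^C$. Doob's and Markov's inequalities give
\begin{equation}\label{eq:noise}
\max_k\Big|\sum_{t\le k}\mathcal L_t(\widetilde M_t-M_t,\widetilde\Omega_t-\Omega_t)\Big|=\widetilde O(T^{1-\nu/4}),\qquad\kappa^2\sum|\widetilde M_t|^2=\widetilde O(T^{-\nu/2}).
\end{equation}

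\begin{lemma}[Learning the instrument]\label{le:A}
$\|A-A^*\|=o_P(1)$.
\end{lemma}
\begin{proof}
Put $\eta_t=(\widetilde M_t-\widetilde\Omega_tA_t)\otimes\chi_t$. With probability tending to one, $\max_t|w_t^*|\le\ell$. Since projection is a contraction, we then have
\[
|w_{t+1}-w^*_{t+1}|^2\le|w_t-w_t^*|^2-2\kappa\langle w_t^*-w_t,\eta_t\rangle+\kappa^2|\eta_t|^2+4\ell|w^*_{t+1}-w_t^*|,
\]
where $w^*_{T+1}=w^*_T$. Summing, and using R3 and \eqref{eq:noise},
\[
2\sum\langle w_t^*-w_t,\eta_t\rangle\le o_P(\ell^2)/\kappa+\kappa\sum|\eta_t|^2=o_P(T).
\]
By \eqref{eq:noise}, we may replace $\eta_t$ on the left by $\Omega_t(A_t^*-A_t)\otimes\chi_t$ at a cost of $o_P(T)$. For the predictable $w_t$ this is direct. For $w_t^*$, first sum by parts. Cauchy--Schwarz then gives
\[
\|A-A^*\|^2\le\|A-A^*\|\,\|A^*-w^*\chi\|+o_P(1),
\]
and R3 finishes the proof.
\end{proof}

Put $C_t^*=J_t^{-1}R'V_t^{-1/2}$, so that
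\begin{equation}\label{eq:C}
C_t^{*\prime}J_tC_t^*=I_q,\qquad C_t^{*\prime}J_t=V_t^{-1/2}R.
\end{equation}

\begin{lemma}[Standardization]\label{le:C}
$\|AC-A^*C^*\|=o_P(1)$, where products of sequences are taken date by date.
\end{lemma}
\begin{proof}
We first show that $\sum|\widehat J_t-J_t|=o_P(T)$. Consider the filter $u_{t+1}=(1-\kappa)u_t+\kappa x_t$ with $u_{n+1}=0$. It satisfies
\[
\sum|u_t|\le\sum|x_t|,\qquad\sum|u_t|\le2\kappa\sum_k\Big|\sum_{t\le k}x_t\Big|,
\]
the second bound by summation by parts. Apart from its initial value and the increments of $J_t$, the difference $\widehat J_t-J_t$ is the output of this filter with input
\[
\big[A_t'\Omega_tA_t-\I_t+\ell^{-1}I_p+\bar\I_t-J_t\big]+\big[A_t'(\widetilde\Omega_t-\Omega_t)A_t+\I_t-\bar\I_t\big],
\]
where $\bar\I_t$ is the block average of $\I_t$. The contributions to $\sum|\widehat J_t-J_t|$ are as follows.
\begin{itemize}
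\item The initial value and the increments of $J_t$ contribute $o_P(\ell)/\kappa=o_P(T)$.
\item The first bracket contributes $o_P(T)$, by the first bound, Lemma~\ref{le:A} and R3.
\item The second bracket contributes $\widetilde O(T^{1-\nu/4})+O_P(\kappa T^{4/3})=o_P(T)$, by the second bound and \eqref{eq:noise}.
\end{itemize}

The oscillation of $\widehat J_t$ within a block is $O(\kappa\ell^2T^{1/3})=o(1)$. Hence there is a union of blocks, containing all but $o_P(T)$ dates, on which $\max|\widehat J_t-J_t|=o_P(1)$. Let $\one_g$ be its indicator and $\one_e=1-\one_g$. Lemma~\ref{le:A} and \eqref{eq:avg} give
\[
\|\one_g(AC-A^*C^*)\|=o_P(1),\quad\|\one_eA^*C^*\|=o_P(1),\quad\|\one_gA\widehat J^{-1/2}\|^2=p+o_P(1).
\]

It remains to control the exceptional dates, where $\widehat J_t^{-1}$ may be large. By \eqref{eq:bounds},
\[
\log\det\widehat J_{t+1}-\log\det\widehat J_t\ge\kappa\tr(\widehat J_t^{-1}A_t'\widetilde\Omega_tA_t)-p\kappa-C\kappa^2\ell^6.
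\]
The left side sums to $O(\log\ell)=o(\kappa T)$. With \eqref{eq:noise}, this gives $\|A\widehat J^{-1/2}\|^2\le p+o_P(1)$. The other dates already account for $p+o_P(1)$, so $\|\one_eA\widehat J^{-1/2}\|=o_P(1)$. As $\widehat J_t^{1/2}C_t$ has orthonormal columns, $\|\one_eAC\|=o_P(1)$.
\end{proof}

The next lemma shows that the feedback enforces orthogonality at a known rate while leaving the instrument asymptotically unchanged.

\begin{lemma}[Feedback]\label{le:fb}
$\max_k|T^{-1}\sum_{t\le k}a_t'M_tN|=O_P(\ell^{-2})$, and $\|a-A^*C^*\|=o_P(1)$.
\end{lemma}
\begin{proof}
Put $e_t=(1-|\Delta_t|)^+\langle\widetilde M_t\Delta_t,A_tC_t\rangle$. Since $N\Delta_t=\Delta_t$,
\[
|\Delta_{t+1}|^2\le|\Delta_t|^2+2\kappa(e_t-\lambda_tg_t)+\kappa^2|\widetilde M_t|^2|a_t|^2.
\]
For $\lambda\in\{0,1\}$, the update of the gain gives
\[
(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2-2\kappa\ell(\lambda-\lambda_t)g_t+\kappa^2\ell^2g_t^2.
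\]
Divide the second inequality by $\ell$, add it to the first, and sum. By \eqref{eq:bounds} and \eqref{eq:noise}, uniformly in $j\le k$,
\begin{equation}\label{eq:pot}
|\Delta_{k+1}|^2\le|\Delta_j|^2+2\kappa\sum_{t=j}^k(e_t-\lambda g_t)+o_P(1).
\end{equation}

Take $\lambda=0$. On any stretch of dates with $|\Delta_t|\ge1$ we have $e_t=0$, so $|\Delta_t|^2$ rises by at most $o_P(1)$. Each step of $\Delta_t$, before or after projection, is $O(\ell^{7/2}T^{-1/2})$. Therefore $\max_t|\Delta_t|\le1+o_P(1)$, and with probability tending to one $\Pi_2$ never acts. On that event,
\[
T^{-1}\sum_{t\le k}N\widetilde M_t'a_t=\Delta_{k+1}/\ell^2.
\]
The first claim follows from \eqref{eq:noise}.

Now take $\lambda=1$, $j=n+1$ and $k=T$ in \eqref{eq:pot}. This gives $\sum g_t\le\sum e_t+o_P(T)$. The step bound shows that $\Delta_t$ oscillates by $o(1)$ within blocks. Apply \eqref{eq:noise}, then Lemmas~\ref{le:A} and~\ref{le:C} with $M_t=\Omega_tA_t^*$, and then \eqref{eq:avg} and \eqref{eq:C}. We obtain
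\begin{align*}
\sum g_t&=\sum\tr(\Delta_t'J_t\Delta_t)+o_P(T),\\
\sum e_t&=\sum(1-|\Delta_t|)^+\tr(V_t^{-1/2}R\Delta_t)+o_P(T).
\end{align*}
Since $R\Delta_t=(R-\widehat R)\Delta_t=o_P(1)$ uniformly, the second line is $o_P(T)$. Thus $\sum|\Delta_t|^2=o_P(T)$, and \eqref{eq:avg} gives $\sum|\Delta_t|^2\tr\I_t=o_P(T)$. Finally, by the definition of $a_t$ and the two preceding lemmas,
\[
\|a-A^*C^*\|^2\le o_P(1)+O_P(1)\,T^{-1}\sum|\Delta_t|^2\tr\I_t=o_P(1).\qedhere
\]
\end{proof}

\begin{lemma}[Pathwise hedging]\label{le:hedge}
For all large $T$, all data and all $\gamma$, the second freezing condition in Step 5 never applies. If $k$ is the last date at which $W$ is updated, then $\Sigma_k$ is positive definite and $|W_T-F(S_k,\Sigma_k)|\le2/\ell$.
\end{lemma}
\begin{proof}
Let $\Sigma\succeq I_q/\ell$ and $|X|^2\le1/(2\ell)$. Put $\phi(s)=F(x+sX,\Sigma-s^2XX')$ for $s\in[0,1]$, and write $\partial=X'\nabla_x$. The heat equation gives
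\[
\phi'=(\partial-s\partial^2)F,\qquad\phi''=(-2s\partial^3+s^2\partial^4)F.
\]
Differentiating the Gaussian density gives $|\partial^jF|\le C(\ell|X|^2)^{j/2}$ for $j\le4$. Hence
\[
|\phi(1)-\phi(0)-X'\nabla_xF(x,\Sigma)|\le C(\ell|X|^2)^{3/2}.
\]
We have $|X_t|^2\le C\ell^3/T$ and $F(0,I_q)=\alpha$. As long as $W$ is being updated, it follows that
\[
W_t=\alpha/\ell+(1-\ell^{-1})F(S_t,\Sigma_t)+O(\ell^6T^{-1/2}).
\]
So $W_t$ stays at distance at least $\min(\alpha,1-\alpha)/(2\ell)$ from $0$ and $1$, whereas $|\zeta_t||a_t|/\sqrt T=O(\ell^2/\sqrt T)$. Also $\Sigma_k\succeq I_q/(2\ell)$. The claims follow.
\end{proof}

\emph{Completion of the proof.} By Lemma~\ref{le:fb}, \eqref{eq:avg} and \eqref{eq:C}, uniformly in $k$,
\[
T^{-1}\sum_{t\le k}a_t'\Omega_ta_t=\frac kTI_q+o_P(1),\qquad
D_k:=T^{-1}\sum_{t\le k}a_t'M_t=T^{-1}\sum_{t\le k}V_t^{-1/2}R+o_P(1).
\]
The increments of $S_k(\gamma^o)$ are uniformly $o(1)$. By the martingale functional central limit theorem, $S_{\lfloor sT\rfloor}(\gamma^o)$ converges to a standard Brownian motion. Set $Z_T=S_T(\gamma^o)$.

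If the $J_t$ are nonrandom, the difference between this $Z_T$ and \eqref{eq:Z} is a martingale. Its predictable variation is $\|a-A^*C^*\|^2+o_P(1)=o_P(1)$, so the difference is $o_P(1)$.

Let $k=k(\gamma)$ be the last updating date. By \eqref{eq:var} and Lemma~\ref{le:hedge}, uniformly over $\widehat\Gamma$,
\[
k/T=1+o_P(1),\qquad\Sigma_k(\gamma)=o_P(1),\qquad S_k(\gamma^o)=Z_T+o_P(1).
\]
Put $v=\sqrt T(b-\beta^o)$ and $\eta=\sqrt T(r(b)-\theta^o)$. Then $v=O_P(\ell^{3/2})$ and $\widehat Rv=\eta+o_P(1)$, uniformly over $\widehat\Gamma$. Write $v=Nv+\widehat R^+\widehat Rv$, with $\widehat R^+$ the pseudoinverse. Lemma~\ref{le:fb} gives $D_kNv=O_P(\ell^{-1/2})$, while $D_k\widehat R^+=G_T+o_P(1)$. Since $G_T$ and $G_T^{-1}$ are $O_P(1)$, \eqref{eq:lin} becomes
\[
S_k(\gamma)=u+o_P(1)(1+|u|),\qquad u=Z_T+G_T\eta.
\]

The boundary of $\mathcal A$ is compact. A point $u$ at distance at least $\epsilon$ from it is therefore at distance at least $c_\epsilon(1+|u|)$, for some $c_\epsilon>0$. Lemma~\ref{le:hedge} now gives
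\[
W_T(\gamma)=\one\{u\notin\mathcal A\}+o_P(1)
\]
uniformly over such $\gamma\in\widehat\Gamma$. With probability tending to one, Step 6 retains exactly those among them with $u\in\mathcal A$. This proves the right inclusion in \eqref{eq:shape}.

By the implicit function theorem, with probability tending to one every $u$ with $|u|\le1/\epsilon$ arises from some $b$ with $|b-\beta^o|=O_P(T^{-1/2})=o_P(n^{-1/2})$. These points belong to the pilot set by Lemma~\ref{le:loc}. This proves the left inclusion.\qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{a:lower}

Put $\phi=\one\{\underline\theta_T>\theta_T\}$ and $\phi^*=\one\{\inf\mathcal C_T>\theta_T\}$. Here $\F_t$ does not contain the auxiliary random variables, whose law is the same throughout. Choose the transition kernels of $P^k$ and $P^{k+1}$ to be identical up to date $t_k$.

\emph{Null laws near $P^k$.} Given $v$ with $Rv=\delta$, choose $b=\beta^o-v/\sqrt T+O(1/T)$ with $r(b)=\theta_T$, and write $\mu_t=\mu_t(b)$. Define $Q_v^k$ as follows. Keep the law on $\F_0$. If $|\mu_t|\le\tau(1-\tau)/2$, multiply the date-$t$ kernel of $P^k$ by
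\[
1-\frac{\mu_t\{\psi_t(b,\iota^o)-\mu_t\}}{(\tau+\mu_t)(1-\tau-\mu_t)}.
\]
This equals $\tau/(\tau+\mu_t)$ on a hit and $(1-\tau)/(1-\tau-\mu_t)$ otherwise. If $|\mu_t|$ is larger, draw $y_t$ from a unit-variance normal law with $\tau$-quantile $f_t(b,\iota^o)$, and fix $x_t$ arbitrarily. Every such kernel satisfies \eqref{eq:model} at $(b,\iota^o)$.

Under $P^k$, R1 and R3 give $\sum_{t=1}^T|\mu_t+M_tv/\sqrt T|^2=o_P(1)$ and $\max_t|\mu_t|=o_P(1)$. The two hit events are nested, so $\E_{t-1}|\psi_t(b,\iota^o)-\psi_t^o|=|\mu_t|$. A second-order expansion of the logarithm shows that the log likelihood ratio accumulated over any regime, or union of regimes, equals
\begin{equation}\label{eq:lan}
T^{-1/2}\sum v'A_t^{*\prime}\psi_t^o-\frac1{2T}\sum v'J_tv+o_P(1),
\end{equation}
with sums over those dates. By the martingale central limit theorem and Le Cam's first lemma, $Q_v^k$ and $P^k$ are mutually contiguous. By Le Cam's third lemma, the statistic \eqref{eq:Z} tends to $\mathcal N(\delta/\bar\sigma_k,1)$ under $Q_v^k$. Theorem~\ref{th:limit} gives
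\[
\phi^*=\one\{Z_T<\delta/\bar\sigma_k-z_{1-\alpha}\}+o_P(1),
\]
and therefore
\begin{equation}\label{eq:similar}
\E_{Q_v^k}\phi^*\to\alpha\qquad\text{for every $k$ and every $v$ with $Rv=\delta$}.
\end{equation}

We argue by induction on $k$. If $k>1$, suppose that $\phi-\phi^*\to0$ in $P^{k-1}$-probability. Take $v=\delta(J^{(k)})^{-1}R'/\sigma_k^2$, and write $P=P^k$ and $Q=Q_v^k$. Let $\mathcal G=\F_{t_{k-1}}$ if $k>1$, and let $\mathcal G$ be trivial if $k=1$.

\emph{The conditional error cannot be raised.} We claim that
\begin{equation}\label{eq:cond}
\E_Q(\phi-\phi^*\mid\mathcal G)\le o_P(1).
\end{equation}
For $k=1$ this follows from \eqref{eq:ahonest} and \eqref{eq:similar}.

For $k>1$, let $\bar Q=Q_v^{k-1}$, which agrees with $Q$ on $\mathcal G$. Let $e$ and $\bar e$ be the conditional expectations of $\phi$ given $\mathcal G$ under $Q$ and $\bar Q$. Define $e^*$ and $\bar e^*$ in the same way for $\phi^*$. Consider the law that, after date $t_{k-1}$, follows $Q$ on $\{e>\bar e\}$ and $\bar Q$ elsewhere. It satisfies \eqref{eq:model} at $(b,\iota^o)$, so
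\[
\E_Q\max(e,\bar e)\le\alpha+o(1).
\]
The induction hypothesis and contiguity give $\E_Q|\bar e-\bar e^*|\to0$. By \eqref{eq:similar}, $\E_Q\bar e\to\alpha$. Hence $\E_Q(e-\bar e)^+\to0$.

The same construction applies to $\phi^*$, which is honest by Theorem~\ref{th:size}. It gives $\E_Q\max(e^*,\bar e^*)\le\alpha$. Both $e^*$ and $\bar e^*$ have means tending to $\alpha$, so $\E_Q|e^*-\bar e^*|\to0$. Together these limits yield $\E_Q(e-e^*)^+\to0$, and contiguity gives \eqref{eq:cond}.

\emph{A conditional Neyman--Pearson argument.} Let $L$ be the density of the absolutely continuous part of $Q(\cdot\mid\mathcal G)$ with respect to $P(\cdot\mid\mathcal G)$. Split the sum \eqref{eq:Z} at $t_{k-1}$ as $Z^-+Z^+$. By \eqref{eq:lan},
\[
\log L=\frac\delta{\sigma_k}Z^+-\frac{(1-s_{k-1})\delta^2}{2\sigma_k^2}+o_P(1).
\]
Define a $\mathcal G$-measurable $c>0$ by
\[
\log c=\frac\delta{\sigma_k}\Big(\frac\delta{\bar\sigma_k}-z_{1-\alpha}-Z^-\Big)-\frac{(1-s_{k-1})\delta^2}{2\sigma_k^2}.
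\]
Then $\log c=O_P(1)$, and $\log(L/c)$ has a nondegenerate normal limit. The test $\phi^\circ=\one\{L<c\}$ equals $\phi^*$ with probability tending to one, under both $P$ and $Q$.

The limit law of $L$ has mean one, and $\E_P(L\mid\mathcal G)\le1$. Fatou's lemma gives $\E_P(L\mid\mathcal G)=1+o_P(1)$, so the singular part is negligible. By \eqref{eq:cond},
\[
\E_P\{(\phi-\phi^\circ)L/c\mid\mathcal G\}\le o_P(1).
\]
The definition of $\phi^\circ$ gives the identity
\[
(\phi-\phi^\circ)+|\phi-\phi^\circ|\,|1-L/c|=(\phi-\phi^\circ)L/c.
\]
Replace $|1-L/c|$ by its minimum with one, and take conditional expectations. The left side is then bounded, and it is at most $o_P(1)$. Therefore
\[
\limsup\Big[\E_P(\phi-\phi^*)+\E_P\big\{|\phi-\phi^*|\min(1,|1-L/c|)\big\}\Big]\le0.
\]
This proves $\limsup\E_P\phi\le p_k$. If also $\liminf\E_P\phi\ge p_k$, the second expectation tends to zero. The limit of $L/c$ has no atom at one, so $\phi-\phi^*\to0$ in $P^k$-probability. This continues the induction, and at $k=K$ it gives both assertions.\qed

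\subsection{Proof of Corollary~\ref{co:wald}}\label{a:wald}

For positive definite $J$, the minimum of $v'Jv$ subject to $Rv=1$ is $(RJ^{-1}R')^{-1}$. It is attained only at $J^{-1}R'/(RJ^{-1}R')$. Let $v$ be the minimizer for $\sum_k\pi_kJ^{(k)}$. Then
\[
\frac1{\bar\sigma_K}\le\sum_k\pi_k(v'J^{(k)}v)^{1/2}\le\Big(\sum_k\pi_kv'J^{(k)}v\Big)^{1/2}=\frac1{\sigma_*}.
\]
Equality holds exactly when all regimes have the same minimizer and the same $\sigma_k$, that is, when the vectors $(J^{(k)})^{-1}R'$ coincide.

For $K=2$, the efficient Wald bound excludes $\theta_T$ with limiting probability $p_1$ under $P^1$ and $\Phi(\delta/\sigma_*-z_{1-\alpha})$ under $P^2$. If equality fails, the latter exceeds $p_2$, and Theorem~\ref{th:lower} rules out \eqref{eq:ahonest}.\qed

\end{document}
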